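# Label Noise Reverses Automatic Balancing in Learning a Single Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** A student network with $n\ge2$ ReLU neurons can fit one teacher neuron in many ways. The global minima form a simplex, which records how the teacher is shared among the students. Xu and Du showed that gradient descent from a small initialization ends at a balanced point of this simplex. We ask where online SGD with step size $\eta$ goes when the labels are noisy. Existing theory predicts a drift towards flatter minima within $\eta^{-2}$ steps, but here all interior minima have the same Hessian. We prove that SGD does move, on the longer scale of $\eta^{-5/2}$ steps, and we identify the limiting dynamics for every width and dimension. For $n=2$, the larger neuron takes over the whole teacher and the smaller one vanishes at a finite rescaled time. For every $n$, a sufficiently small neuron is eliminated. The proof averages over three time scales and obtains the direction of the drift from an exact stationarity identity.

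## 1 Introduction

An over-parameterized network has many global minima, and the training algorithm decides which one is found. Xu and Du (2023) analyzed a basic example, in which $n$ student neurons learn one teacher neuron $v$:

$$L(w)=\tfrac12\,\mathbb E_{x\sim\mathcal N(0,I_d)}R(x)^2,\qquad R(x)=\sum_{i=1}^n[w_i^\top x]_+-[v^\top x]_+ .$$

We take $n,d\ge2$ and normalize $\|v\|=1$. The global minima form the simplex

$$S=\Big\{pv:=(p_1v,\dots,p_nv)\ :\ p_i\ge0,\ \sum_ip_i=1\Big\}.$$

We call $p_i$ the *share* of neuron $i$. A key step towards the $T^{-3}$ convergence rate of Xu and Du is *automatic balancing*: from a small random initialization, every share ends between $1/(4n)$ and $4/n$.

We ask whether this balance survives label noise. Each step of online SGD draws a fresh input $x$ with label $[v^\top x]_++\xi$ and updates

$$w_i(k+1)=w_i(k)-\eta G_i,\qquad G_i=(R(x)-\xi)\,\mathbb 1_i\,x,\qquad \mathbb 1_i=\mathbb 1\{w_i^\top x>0\}.$$

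The noise $\xi$ is independent of $x$ and of the past. Its law is fixed, with mean zero, variance $\nu^2>0$ and a finite sixth moment.

One might expect the shares to stay where they are. At an interior point of $S$, all neurons receive the same update, so their differences do not change. The Hessian and the noise covariance are also the same at all such points. We find instead that:

> *Label noise unbalances the student neurons, and it needs $\eta^{-5/2}$ steps to do so.*

**Theorem 1 (Winner-Take-All, Informal).** *Let $n=2$, and use the small Gaussian initialization of Xu and Du. With high probability over the initialization, the following holds as $\eta\to0$. SGD first approaches a balanced minimum, with share difference $a_0\neq0$. The difference then grows according to a deterministic ODE. After $(t_*+o(1))\,\nu^{-3}\eta^{-5/2}$ steps, where $t_*=\Theta(d^{-3/2}\log(1/|a_0|))$, the larger neuron is $v+o(1)$ and the smaller one is $o(1)$.*

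**Theorem 2 (Every Width, Informal).** *Start SGD at an interior minimum. The shares move by $o(1)$ in $o(\eta^{-5/2})$ steps. On the scale $\eta^{-5/2}$ they follow an explicit averaged dynamics. If one share $p_n$ is sufficiently small, given a lower bound on the others, that neuron is eliminated in $\Theta(p_n^3\,\nu^{-3}\eta^{-5/2})$ steps.*

Two features of these results stand out.

- The time scale lies beyond the $\eta^{-2}$ scale of existing limit theorems for label noise. To our knowledge, the exponent $5/2$ is new in this setting.
- SGD selects a sparse solution without weight decay, without trained output weights, and without any difference in sharpness between interior minima.

All our results are limits as $\eta\to0$ with the other parameters fixed. For $n\ge3$ we determine the direction of the drift only when one share is small. The fate of nearly balanced networks with $n\ge3$ remains open.

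### 1.1 Related Works

Safran and Shamir (2018) and Safran, Yehudai and Shamir (2021) computed the derivatives of $L$ and studied its landscape. Zhou, Ge and Jin (2021) introduced the descent-direction argument that Xu and Du adapted and that we use in Appendix A.1. Davis, Drusvyatskiy and Jiang (2024) obtained nearly linear convergence for $n=2$ with adaptive step sizes. These results concern noiseless labels. With noisy labels, Goldt et al. (2019) found that the final error of an over-parameterized student is of order $\eta\nu^2$ and grows with the width. The effect studied here comes from a smaller term in the loss, of order $\eta^{3/2}$.

The closest theory is that of implicit regularization by label noise (Blanc et al., 2020; Damian, Ma and Lee, 2021). Building on Katzenberger (1991), Li, Wang and Arora (2022) proved that over $\eta^{-2}$ steps SGD follows the gradient flow of $\operatorname{tr}\nabla^2L$ on a manifold of minima. They require the rank of the Hessian to equal the codimension of that manifold. Here the rank is $d$, the codimension is $nd-n+1$, and the trace is constant.

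HaoChen et al. (2021) proved that label noise yields sparsity in a quadratically parameterized model, where sharpness does distinguish the minima. Other works show that SGD noise can merge neurons (Chen et al., 2023) or balance layers (Ziyin, Li and Ueda, 2023). In our two-neuron problem, it drives the neurons apart.

**Paper Organization.** Section 2 explains the main ideas and Section 3 fixes notation. Section 4 derives the limiting dynamics. Section 5 finds its direction and states Theorems 1 and 2 formally. The appendices contain all remaining proofs.

## 2 Technical Overview

**Three Time Scales.** Noise keeps SGD at distance about $\varepsilon=\nu\sqrt\eta$ from $S$. The sum of the neurons feels a quadratic potential and equilibrates in $1/\eta$ steps. The differences between neurons feel only the cubic part of the loss. Their components orthogonal to $v$ equilibrate in $1/(\eta\varepsilon)$ steps. The shares feel a force of size $\varepsilon^3$ and move in $1/(\eta\varepsilon^3)$ steps.

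**Noise at the Kink.** Two neurons receive different updates only when the input falls between their hyperplanes. The variance of this difference is therefore proportional to the angle between them, whereas a smooth activation would give its square. The transverse differences consequently follow a nonlinear diffusion, for whose stationary law we have no general formula.

**Competing Forces.** The transverse spread of the neurons favors balance, while their common fluctuation favors imbalance. The two forces have the same order. We compare them by testing stationarity against a quadratic function. The sign then follows from the convexity of $s\mapsto\mathbb E\|y+\sqrt s\,\gamma\|^3$ for a Gaussian vector $\gamma$.

## 3 Preliminaries

**Notations.** A prime on a vector denotes its projection onto $v^\perp\cong\mathbb R^{d-1}$, and $x_0=v^\top x$. We write $\bar w_i=w_i/\|w_i\|$. The angle between $w_i$ and $v$ is $\theta_i$, and the angle between $w_i$ and $w_j$ is $\theta_{ij}$. The projection $P$ subtracts from each entry of an $n$-tuple the mean of the entries. Let $\mathcal H=P(v^\perp)^n$, and let $\gamma$ be a standard Gaussian vector in $v^\perp$. Constants may depend on $n$, $d$, the law of $\xi$, the horizon $T$ and a stated lower bound $\kappa$ on the shares, unless they are called absolute.

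**Special Notations.** Define

$$r=\sum_iw_i-v,\qquad z_i=w_i',\qquad p_i=v^\top(w_i-r/n),\qquad D^2=\|Pz\|^2+\|r\|^2/n .$$

Then $\sum_ip_i=1$, and $D=\|w-pv\|$ is the distance to the affine hull of $S$. We use the rescaled quantities

$$\varepsilon=\nu\sqrt\eta,\qquad \lambda=\eta\varepsilon^3=\nu^3\eta^{5/2},\qquad y=Pz/\varepsilon,\qquad g=r'/(n\varepsilon).$$

Thus $z/\varepsilon=y+g$, where $g$ is added to every entry. Step $k$ corresponds to *slow time* $t=\lambda k$.

**Closed Forms.** We write $\nabla_iL=\mathbb EG_i$, also when a neuron vanishes. For nonzero neurons, Safran and Shamir (2018) give

$$L=\frac{\|r\|^2}4+\frac1{2\pi}\Big[\sum_{i<j}\|w_i\|\|w_j\|(\sin\theta_{ij}-\theta_{ij}\cos\theta_{ij})-\sum_i\|w_i\|(\sin\theta_i-\theta_i\cos\theta_i)\Big],$$

$$\nabla_iL=\frac r2+\frac1{2\pi}\Big[\sum_{j\ne i}\|w_j\|(\sin\theta_{ij}\,\bar w_i-\theta_{ij}\bar w_j)-(\sin\theta_i\,\bar w_i-\theta_iv)\Big].\tag{1}$$

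We also need

$$R(x)\ge-|r^\top x|,\qquad L\ge\|r\|^2/8,\qquad L\ge c\|w_i\|^2\theta_i^3.\tag{2}$$

The first bound follows from subadditivity of the ReLU. The second holds because the odd part of $R$ is $r^\top x/2$. The third, due to Xu and Du, follows by integrating $R^2\ge(w_i^\top x)^2$ over $\{v^\top x<0<w_i^\top x\}$.

**The Cubic Energy.** For positive $p_i$, put $u_i=z_i/p_i$ and

$$K(p,z)=\frac1{6\pi}\Big[\sum_{i<j}p_ip_j\|u_i-u_j\|^3-\sum_ip_i\|u_i\|^3\Big].$$

If $\sum_ip_i=1$ and $z\in\mathcal H$, then $K(p,z)=\lim_{\rho\downarrow0}\rho^{-3}L(pv+\rho z)$. Hence (2) gives

$$K(p,z)\ge c\|z\|^3\qquad(z\in\mathcal H),\tag{3}$$

with $c$ independent of $p$.

We will also use a consequence of Euler's identity. If $J$ is $3$-homogeneous with $\|\nabla J(z)\|\le C\|z\|^2$, and $\zeta$ is an orthogonal projection of $z$, then

$$\langle\zeta,\nabla J(z)\rangle\ge3J(\zeta)-C'\|z-\zeta\|\|z\|^2.\tag{4}$$

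Finally, let $A(u)=\frac13\nabla^2\|u\|^3=\|u\|I+uu^\top/\|u\|$ on $v^\perp$. This map is Lipschitz, and $\operatorname{tr}A(u)=d\|u\|$. Define a quadratic form on $\mathcal H$ by

$$\Sigma(p,z)[\zeta]=-\frac1{2\pi}\sum_{i,j}\zeta_i^\top A(u_i-u_j)\zeta_j .$$

## 4 Proof Overview: Limiting Dynamics

The proofs for this section are in Appendix A.

### 4.1 Confinement

SGD stays near $S$, even when it approaches the boundary, where the loss is not smooth.

**Lemma 3.** *If $\operatorname{dist}(w(0),S)\to0$ as $\eta\to0$, then $\max_{k\le T/\lambda}\operatorname{dist}(w(k),S)\to0$ in probability for every $T$.*

### 4.2 Local Expansion

**Lemma 4.** *Suppose that $\min_ip_i\ge\kappa$ and that $D$ is sufficiently small. Evaluate $K$ and $\Sigma$ at $(p,z)$.*

1. *The gradient satisfies $v^\top\nabla_iL=v^\top r/2+\partial_{p_i}K+O(D^4)$ and $(\nabla_iL)'=r'/2+\nabla_{z_i}K+O(D^3)$.*
2. *We have $PG=0$ outside an event $W$ with $\mathbb E[\|G\|^j\mathbb 1_W]\le CD$ for $j\le6$. Moreover $\mathbb E\|P(v^\top G_i)_i\|^2\le CD^3$.*
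3. *For $\zeta\in\mathcal H$, $\mathbb E\langle\zeta,G\rangle^2=\nu^2\Sigma[\zeta]+O(D^2\|\zeta\|^2)$. The second moment matrix of $\frac1n\sum_iG_i'$ is $\frac{\nu^2}2I+O(D)$.*

### 4.3 The Limit Theorem

By Lemma 4, the fast variable $g$ is approximately an Ornstein–Uhlenbeck process with stationary law $\mathcal N(0,I/(2n))$. Write $\mathbb E_g$ for expectation under this law. Averaging over $g$ gives the generator of $y$:

$$\mathcal A_p\phi(y)=\mathbb E_g\Big[\tfrac12\operatorname{tr}\big(\Sigma(p,y+g)\nabla^2\phi(y)\big)-\langle P\nabla_zK(p,y+g),\nabla\phi(y)\rangle\Big].$$

Let $\mathcal I(p)$ be the set of probability measures $\mu$ on $\mathcal H$ that have a finite third moment and satisfy $\int\mathcal A_p\phi\,d\mu=0$ for all $\phi\in C_c^\infty$. The drift grows quadratically and the diffusion matrix linearly. By a cutoff and dominated convergence, the identity therefore holds for quadratic $\phi$ as well.

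The possible velocities of the shares are

$$\mathcal B(p)=\Big\{-\int\mathbb E_g\,P\nabla_pK(p,y+g)\,d\mu(y)\ :\ \mu\in\mathcal I(p)\Big\}.$$

**Theorem 5 (Limiting Dynamics).** *Suppose that $w(0)\to p^0v\in S$ as $\eta\to0$, with $\min_ip_i^0>\kappa>0$. Interpolate the shares linearly in slow time, and freeze them once $\min_ip_i<\kappa$.*

*Every sequence $\eta\to0$ has a subsequence along which these paths converge in law in $C[0,T]$. Almost surely, the limit is absolutely continuous, starts at $p^0$, and satisfies*

$$\dot p(t)\in\mathcal B(p(t))$$

*for almost every $t$ before $\min_ip_i$ reaches $\kappa$.*

*The sets $\mathcal B(p)$ are uniformly bounded on $\{\min_ip_i\ge\kappa\}$. If the shares are distinct, $\mathcal I(p)$ and $\mathcal B(p)$ each have exactly one element.*

## 5 Proof Overview: Elimination of Neurons

For $y\in v^\perp$, define $F_y(s)=\mathbb E\|y+\sqrt s\,\gamma\|^3$ and $f_y(\rho)=\mathbb E\|y+\rho\gamma\|$. Primes on $F$ denote derivatives in $s$. Since $\Delta\|u\|^3=3d\|u\|$, the heat equation and homogeneity give

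$$F'(s)=\tfrac{3d}2f(\sqrt s),\qquad \langle y,\nabla_yF\rangle=3F-2sF',\qquad\langle y,\nabla_yF'\rangle=F'-2sF''.\tag{5}$$

The function $f$ is convex and $\sqrt d$-Lipschitz. The strict form of Jensen's inequality gives $f(\rho)>f(0)$ for $\rho>0$. Hence $F''(s)>0$ for all $s>0$.

### 5.1 Case Study

Let $n=2$. Set $a=p_1-p_2$, $s=a^2$, $e=1-s$, $Y=y_1-y_2$ and $q=2g$. Under $\mathbb E_g$, the vector $q$ is standard Gaussian. At $(p,y+g)$ we have $u_1-u_2=2(Y-aq)/e$, so

$$6\pi K=\frac{2\|Y-aq\|^3}{e^2}-\frac{\|Y+q\|^3}{2(1+a)^2}-\frac{\|Y-q\|^3}{2(1-a)^2}.\tag{6}$$

**Toy Case 1: no common fluctuation.** If $q=0$, then $6\pi K=\|Y\|^3/(1-a^2)$. This increases with $|a|$, so descent balances the neurons.

**Toy Case 2: no spread.** If $Y=0$, then

$$6\pi K=-\|q\|^3\,\frac{1+|a|+2a^2}{(1-|a|)(1+|a|)^2}.$$

This decreases with $|a|$, so descent unbalances them.

Under SGD, both $Y$ and $q$ have order one. The next theorem shows that the second effect always dominates.

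### 5.2 Two Neurons

**Theorem 6 (Drift for Two Neurons).** *Let $n=2$ and $0<|a|<1$. The limiting dynamics is $\dot a=b(a)$, where*

$$b(a)=\frac{4a}{3\pi e^3}\int\Big[F(1)-F(s)-eF'(s)+\frac{1+s}3\big(F'(1)-F'(s)\big)\Big]d\mu.\tag{7}$$

*Here $F=F_Y$, and $\mu$ is the unique element of $\mathcal I(p)$. The function $b$ is continuous, and*

$$b(a)=\beta_d(a)\,\frac{d^{3/2}\,a}{(1-a^2)^2},$$

*where $\beta_d(a)$ lies between two absolute positive constants.*

**Proof of (7).** Averaging (6) gives

$$\bar K:=\mathbb E_gK=\frac N{6\pi e^2},\qquad N=2F(s)-(1+s)F(1).$$

At a given $Y$, the velocity of $a$ is

$$-2\partial_a\bar K=-4a\,\partial_s\bar K=\frac{2a}{3\pi e^3}\Big(2\big[F(1)-F(s)-eF'(s)\big]-N\Big).\tag{8}$$

It remains to find the mean of $N$. Under $\mathcal A_p$, the drift of $Y$ is $-2\nabla_Y\bar K$. Its diffusion matrix is $\frac1\pi\mathbb E_gA(u_1-u_2)$, which has trace $4F'(s)/(3\pi e)$. By (5),

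$$\mathcal A_p\|Y\|^2=-4\langle Y,\nabla_Y\bar K\rangle+\frac{4F'(s)}{3\pi e}=-\frac2{3\pi e^2}\Big[3N+2(1+s)\big(F'(1)-F'(s)\big)\Big].$$

Stationarity therefore gives

$$\int N\,d\mu=-\frac{2(1+s)}3\int\big(F'(1)-F'(s)\big)\,d\mu<0.\tag{9}$$

Substituting (9) into the integral of (8) proves (7). ∎

Since $F$ is strictly convex, both $F(1)-F(s)-eF'(s)$ and $F'(1)-F'(s)$ are positive. Thus $b(a)$ has the sign of $a$. Appendix B.1 proves the remaining claims.

### 5.3 One Small Neuron

A similar identity holds at every width, to leading order in a small share. The proof is in Appendix B.2.

**Theorem 7 (Drift Near a Face).** *For every $\kappa>0$ there are $h_0,c,C>0$ with the following property. If $0<p_n\le h_0$ and $p_j\ge\kappa$ for all $j<n$, then every element of $\mathcal B(p)$ has the form*

$$-\frac{\beta}{p_n^2}\,P\mathbf e_n+O(1),\qquad c\le\beta\le C,$$

*where $\mathbf e_n$ is the last coordinate vector of $\mathbb R^n$.*

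Thus $p_n^3$ decreases at a rate of order one, and the other shares increase.

### 5.4 Non-degeneracy

**Definition 8.** An initialization is *regular* if gradient flow from it keeps all neurons nonzero and converges to some $p^0v$ with every $p_i^0>0$. It is *non-degenerate* if, in addition, the $p_i^0$ are distinct.

**Lemma 9.** *Lebesgue-almost every regular initialization is non-degenerate.*

Xu and Du (2023) prove the following for independent $w_i(0)\sim\mathcal N(0,\sigma^2I)$, when $d=\Omega(\log(n/\delta))$ and $\sigma=O(n^{-4226}d^{-1/2})$. With probability at least $1-\delta$, gradient flow keeps all neurons nonzero, has $L\to0$, and eventually has $1/(4n)\le\|w_i\|\le4/n$.

Such a trajectory has an interior limit point in $S$, and it converges to that point by (10) below. By Lemma 9, their initialization is therefore non-degenerate with probability at least $1-\delta$. For $n=2$ it gives $0<|a_0|\le3/4$.

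### 5.5 Main Theorems

**Theorem 10 (Winner-Take-All).** *Let $n=2$, and fix a non-degenerate initialization with $a_0=p_1^0-p_2^0$. The solution of $\dot a=b(a)$, $a(0)=a_0$, reaches $\operatorname{sign}(a_0)$ at a time*

$$t_*=\Theta\Big(d^{-3/2}\int_{|a_0|}^1\frac{(1-a^2)^2}a\,da\Big),$$

*with absolute constants. Put $a(t)=\operatorname{sign}(a_0)$ for $t\ge t_*$. Then for all $0<t_1<T$, as $\eta\to0$,*

$$\max_{t_1\le\lambda k\le T}\Big\|w(k)-\Big(\frac{1+a(\lambda k)}2\,v,\ \frac{1-a(\lambda k)}2\,v\Big)\Big\|\to0\quad\text{in probability.}$$

**Theorem 11 (Elimination at Every Width).** *For every $\kappa>0$ there are $h_1,c,C>0$ with the following property. Suppose that $w(0)\to p^0v\in S$, where $0<p_n^0\le h_1$ and $p_j^0\ge\kappa$ for $j<n$. Fix $T$ and $0<\delta<p_n^0/2$, and let $\tau$ be the first step with $p_n\le\delta$. With probability tending to one,*

$$c\,(p_n^0)^3\le\nu^3\eta^{5/2}\tau\le C\,(p_n^0)^3,$$

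*and $\|w_n\|\le3\delta$ from step $\tau$ until step $T/\lambda$ or until another share falls below $\kappa$, whichever comes first.*

Appendix C proves Lemma 9 and both theorems.

## A Limiting Dynamics

### A.1 Proof of Lemma 3

**A descent direction.** Fix $w^*=p^*v\in S$. Directly from the definition of $G$,

$$\langle\nabla L,w-w^*\rangle=2L+\sum_ip_i^*\,\mathbb E\big[R\,(\mathbb 1\{x_0>0\}-\mathbb 1_i)\,x_0\big].$$

Consider an index with $p_i^*>0$, and let $w$ be near $w^*$. The factor $(\mathbb 1\{x_0>0\}-\mathbb 1_i)x_0$ is nonnegative and vanishes unless $|x_0|\le\|x'\|\tan\theta_i$. By (2), the expectation is at least $-C\|r\|\theta_i^2\ge-CL^{7/6}$. Therefore

$$\langle\nabla L(w),w-w^*\rangle\ge L(w)\quad\text{whenever }\|w-w^*\|\le\rho.\tag{10}$$

The radius $\rho>0$ depends only on $n$, $d$ and a lower bound for the positive entries of $p^*$.

**Restarting.** Fix $\delta>0$. Cover $S$ by finitely many open balls $B(w^*,\rho/2)$, each with $\rho\le\delta$ satisfying (10). By compactness, their union $U$ contains $\{\operatorname{dist}(w,S)\le\delta,\ L\le\ell\}$ for some $\ell>0$.

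Start in one of these balls and run $m=\lceil\delta^2/(\ell\eta)\rceil+1$ steps, stopping on exit from $B(w^*,\rho)$. Up to that time,

$$\|w(k)-w^*\|^2\le\frac{\rho^2}4-2\eta\sum_{j<k}L(w(j))+M_k+\eta^2\sum_{j<k}\|G(j)\|^2,$$

where $M$ is a martingale. Burkholder's inequality gives $\mathbb E\max_k|M_k|^6=O(\eta^3)$. The last term has third moment $O(\eta^3)$. Outside an event of probability $O(\eta^3)$, these two terms therefore total at most $\rho^2/4$ throughout.

In that case there is no exit, and $2\eta\sum_{j<m}L(w(j))\le\delta^2$. Some step $1\le j<m$ then has $L\le\ell$, so $w(j)\in U$, and we restart there. There are at most $T/\lambda+1$ restarts, and $\eta^3/\lambda\to0$. ∎

### A.2 Proof of Lemma 4

Temporarily put $u_i=z_i/(v^\top w_i)$. Then $\|w_i\|=v^\top w_i+O(D^2)$, and

$$v^\top\bar w_i=1-\tfrac12\|u_i\|^2+O(D^4),\qquad\bar w_i'=u_i+O(D^3),\qquad\theta_{ij}=\|u_i-u_j\|+O(D^3).$$

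Write $u_{ij}=u_i-u_j$. The vector $\sin\theta_{ij}\,\bar w_i-\theta_{ij}\bar w_j$ has transverse part $\|u_{ij}\|u_{ij}+O(D^4)$. Up to $O(D^5)$, its component along $v$ is

$$\tfrac12\|u_{ij}\|(\|u_j\|^2-\|u_i\|^2)-\tfrac16\|u_{ij}\|^3=\tfrac13\|u_{ij}\|^3-\|u_{ij}\|\,u_{ij}^\top u_i .$$

The teacher term is the case $u_j=0$. Inserted into (1), these expressions give the derivatives of $K$ at $((v^\top w_i)_i,z)$. Replacing $v^\top w_i$ by $p_i$, a change of $O(D)$, proves part 1.

All the indicators $\mathbb 1_i$ agree outside $W=\{|x_0|\le CD\|x'\|\}$. Also $|R|\le CD\|x\|$, because $R$ vanishes identically at $pv$. Integrating first over $x_0$ proves part 2 and the last claim of part 3.

For $\zeta\in\mathcal H$,

$$\Big(\sum_i\mathbb 1_i\,\zeta_i^\top x'\Big)^2=-\frac12\sum_{i,j}(\mathbb 1_i-\mathbb 1_j)^2(\zeta_i^\top x')(\zeta_j^\top x').$$

Given $x'$, the probability that $\mathbb 1_i\ne\mathbb 1_j$ is $(2\pi)^{-1/2}|u_{ij}^\top x'|+O(D^2(1+\|x'\|^3))$, with either definition of $u_i$. Finally, $\mathbb E[|u^\top x'|\,x'x'^\top]=\sqrt{2/\pi}\,A(u)$ and $\mathbb E_\xi(R-\xi)^2=\nu^2+R^2$. This proves part 3. ∎

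The same computation gives the exact formula

$$\Sigma[\zeta]=\frac1{\sqrt{2\pi}}\,\mathbb E_{x'}\int_{\mathbb R}\Big(\sum_i\mathbb 1\{s+u_i^\top x'>0\}\,\zeta_i^\top x'\Big)^2ds.\tag{11}$$

### A.3 Proof of Theorem 5

We follow the occupation-measure method of Kurtz (1992). We use one standard fact (Bogachev et al., 2015, Chapters 2 and 4).

> Let $\mathcal A$ be a diffusion generator on a Euclidean space, with locally Lipschitz coefficients and an everywhere positive definite diffusion matrix. Suppose that $\mathcal A\|y\|^2\le C-c\|y\|^j$ for some $c,j>0$. Then exactly one probability measure satisfies $\int\mathcal A\phi\,d\mu=0$ for all $\phi\in C_c^\infty$, and it has a finite $j$-th moment.

Stop SGD at its first exit $\tau$ from $\{\min_ip_i\ge\kappa,\ D\le D_0\}$, where $D_0$ is a small constant. By Lemma 3, an exit through $D>D_0$ before slow time $T$ has vanishing probability. Write $\Delta$ for a one-step increment and $\mathbb E_k$ for expectation given the past.

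**Step 1: Moment bounds.** For $j\ge2$ and vectors $\alpha,\beta$,

$$\|\alpha+\beta\|^j\le\|\alpha\|^j+j\|\alpha\|^{j-2}\langle\alpha,\beta\rangle+C(\|\alpha\|^{j-2}\|\beta\|^2+\|\beta\|^j).$$

Together with Lemma 4, (3) and (4), this gives, for $j\in\{2,3\}$,

$$\mathbb E_k\Delta\|Pz\|^j\le-c\eta\|Pz\|^{j+1}+C\eta(\|r\|D^j+D^{j+2})+C(\eta^2D^{j-1}+\eta^jD),$$

$$\mathbb E_k\Delta\|r\|^{j+1}\le-c\eta\|r\|^{j+1}+C\eta D^{j+2}+C(\eta^2D^{j-1}+\eta^{j+1}).$$

Let $V_j=\|Pz\|^j+M\|r\|^{j+1}$. Choose $M$ large and then $D_0$ small. Young's inequality yields

$$\mathbb E_k\Delta V_j\le\eta\,(C\varepsilon^{j+1}-cD^{j+1}).\tag{12}$$

Lemma 4 also gives

$$\mathbb E_k\Delta p=-\lambda P\nabla_pK(p,y+g)+O(\eta D^4),\qquad\mathbb E_k\|\Delta p\|^2\le C\eta^2D^3.\tag{13}$$

In particular, $\|\mathbb E_k\Delta p\|\le C\eta D^3$.

**Step 2: The initial transient.** Let $\tau_0$ be the minimum of $\tau$ and the first step with $D\le C_0\varepsilon$, where $C_0$ is large. By (12) with $j=2$,

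$$\mathbb E\sum_{k<\tau_0}\eta D^3\le CV_2(0)\to0.$$

Hence $\lambda\tau_0\to0$ in probability. By (13) and Doob's inequality, $p$ moves by $o(1)$ before $\tau_0$. Restarting at $\tau_0$, we may assume that $D(0)\le C_0\varepsilon$.

**Step 3: Tightness.** Put $X=D/\varepsilon$. All sums below run over $k<\min(\tau,T/\lambda)$. Summing (12) with $j=3$ and dividing by $\varepsilon$ gives

$$\mathbb E\sum_k\lambda X_k^4\le C.\tag{14}$$

By (13) and (14), the martingale part of $p$ and the accumulated error terms tend to zero. The remaining velocity is $O(X^3)$, so it is bounded in $L^{4/3}$ over time and probability. By Hölder's inequality, the paths are tight and their limits are absolutely continuous.

The random measures $\Gamma^\eta=\sum_k\lambda\,\delta_{(\lambda k,y_k,g_k)}$ are also tight by (14). Pass to a subsequence along which the paths, these measures and $\min(\lambda\tau,T)$ converge jointly in law. The limiting measure has the form $dt\,\Gamma_t(dy,dg)$ on an interval $[0,\tau_\infty]$. Either $\tau_\infty=T$ or $\min_ip_i(\tau_\infty)\le\kappa$.

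By (14), integrals of continuous functions of $(p,y,g)$ with at most cubic growth pass to the limit.

**Step 4: The fast variable.** Let $\mathcal O=\frac14\Delta_g-\frac n2\langle g,\nabla_g\rangle$, where $\Delta_g$ is the Laplacian. For $\phi(y,g)\in C_c^\infty$, Lemma 4 and a third-order Taylor bound give

$$\mathbb E_k\Delta\phi=\eta\big[\mathcal O\phi+O(\varepsilon(1+X^2))\big],\qquad\mathbb E_k(\Delta\phi)^2\le C\eta .$$

Multiply the increments by $\varepsilon^3$ and sum up to slow time $t$. The sum telescopes to $O(\varepsilon^3)$, and its martingale part has variance $O(\varepsilon^3)$. Since $t$ is arbitrary, $\int\mathcal O\phi\,d\Gamma_t=0$ for almost every $t$.

Apply this to products $\phi_1(y)\phi_2(g)$ from countable dense families. The conditional law of $g$ given $y$ is then stationary for $\mathcal O$. Hence

$$\Gamma_t=\mu_t\otimes\mathcal N(0,I/(2n)).$$

**Step 5: The intermediate and slow variables.** Let $\mathcal A_{p,g}$ be the operator inside $\mathbb E_g$ in the definition of $\mathcal A_p$. For $\phi(y)\in C_c^\infty$, Lemma 4 gives

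$$\mathbb E_k\Delta\phi=\eta\varepsilon\big[\mathcal A_{p,g}\phi+O(\varepsilon(1+X^3))\big],\qquad\mathbb E_k(\Delta\phi)^2\le C\eta\varepsilon X .$$

Now multiply by $\varepsilon^2$ and sum. The telescoping sum and the variance of its martingale part are both $O(\varepsilon^2)$. Together with Step 4 and (14), this shows that $\mu_t\in\mathcal I(p(t))$ for almost every $t$. Passing to the limit in (13) gives $\dot p\in\mathcal B(p)$.

**Step 6: The sets $\mathcal B(p)$.** By (3), (4) and Young's inequality,

$$\mathcal A_p\|y\|^2\le C-c\|y\|^3.$$

Every $\mu\in\mathcal I(p)$ therefore has third moment at most $C/c$, which bounds $\mathcal B(p)$.

If the shares are distinct, then the vectors $u_i=(y_i+g)/p_i$ are distinct for almost every $g$. For almost every $x'$, the step function in (11) then has distinct jump points. It vanishes only if every $\zeta_i^\top x'$ is zero. Thus $\mathbb E_g\Sigma$ is positive definite on $\mathcal H$, and the quoted fact applies. ∎

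## B The Direction of the Drift

### B.1 Completing the Proof of Theorem 6

Let $Q=F'(1)-F'(s)=\frac{3d}2(f(1)-f(|a|))$. Convexity gives $0\le F(1)-F(s)-eF'(s)\le eQ$. The integrand in (7) therefore lies between $Q/3$ and $4Q/3$. Since $f$ is convex and $\sqrt d$-Lipschitz,

$$(1-|a|)\big(f(1)-f(0)\big)\le f(1)-f(|a|)\le(1-|a|)\sqrt d .$$

Also $e/2\le1-|a|\le e$. The bounds on $\beta_d$ thus follow once we show that $\int(f(1)-f(0))\,d\mu\ge c\sqrt d$ for an absolute $c>0$.

By convexity,

$$N=eF(1)-2(F(1)-F(s))\ge e\big(F(1)-2F'(1)\big).$$

With $Y$ drawn from $\mu$, (9) now gives $\mathbb E\|Y+\gamma\|^3\le3d\,\mathbb E\|Y+\gamma\|$. By Hölder's inequality,

$$\mathbb E\|Y\|^2\le\mathbb E\|Y+\gamma\|^2\le3d.$$

So $\|Y\|^2\le6d$ with probability at least $1/2$. For such $Y$ and $d\ge3$, apply Jensen's inequality to the component of $\gamma$ along $Y$:

$$f(1)\ge\mathbb E\sqrt{\|Y\|^2+\chi^2_{d-2}}\ge f(0)+c\sqrt d .$$

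For $d=2$ the same bound holds by compactness, because $f(1)-f(0)$ is positive and continuous in $Y$.

Finally, the second moment bound makes the stationary laws tight as $a$ varies. Their weak limits are stationary, so by uniqueness they depend continuously on $a\ne0$. The integrand in (7) is bounded and jointly continuous. Hence $b$ is continuous. ∎

### B.2 Proof of Theorem 7

Write $h=p_n$, $\omega=1-1/n$ and $q=\sum_iz_i$. Constants in this proof do not depend on $h$.

**Step 1: The singular part.** The terms of $6\pi K$ that involve neuron $n$ sum to

$$h^{-2}\Big[\sum_{j<n}p_j\|z_n-hu_j\|^3-\|z_n\|^3\Big].$$

Expand each cube to first order, with the second-order remainder in integral form. Since $\sum_{j<n}p_j=1-h$, on the simplex we obtain

$$K=\frac{\Phi(z_n,q)}h+K_1,\qquad6\pi\Phi=2\|z_n\|^3-3\|z_n\|\,z_n^\top q .$$

Here $6\pi K_1$ consists of the terms without neuron $n$ and the remainder

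$$3\sum_{j<n}p_j\int_0^1(1-\rho)\,u_j^\top A(z_n-\rho hu_j)u_j\,d\rho.$$

Because $A$ is Lipschitz, $\|\nabla_zK_1\|\le C\|z\|^2$ and $\|P\nabla_pK_1\|\le C\|z\|^3$. In particular,

$$-P\nabla_pK=h^{-2}\Phi\,P\mathbf e_n+O(\|z\|^3).\tag{15}$$

**Step 2: The stationarity identity.** Substitute $z=y+g$, so that $q=ng$. Let $F=F_{y_n}$, evaluated with its derivatives at $s=1/(2n)$. Differentiating $F$ in $s$ gives $\mathbb E_g[3\|z_n\|z_n^\top g]=2sF'$. Hence

$$\bar\Phi:=\mathbb E_g\Phi=\frac{2F-F'}{6\pi}.$$

The drift of $y_n$ is $-\omega h^{-1}\nabla\bar\Phi+O(1+\|y\|^2)$. The trace of its diffusion matrix is

$$-\frac d{2\pi}\sum_{i,j}(P\mathbf e_n)_i(P\mathbf e_n)_j\,\mathbb E_g\|u_i-u_j\|=\frac{2\omega^2F'}{3\pi h}+O(1+\|y\|).$$

By (5), $6\pi\langle y_n,\nabla\bar\Phi\rangle=6F-(1+2/n)F'+F''/n$. Combining these formulas,

$$\mathcal A_p\|y_n\|^2=-\frac{6\omega}h\Big(\bar\Phi+\frac{F''}{18\pi n}\Big)+O(1+\|y\|^3).\tag{16}$$

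**Step 3: Uniform moments.** Let $\mu\in\mathcal I(p)$. We have $F''>0$ and $\bar\Phi\ge c\|y_n\|^3-C$. Integrating (16) gives

$$\int\|y_n\|^3d\mu\le C+Ch\int\|y\|^3d\mu.$$

Let $\zeta$ be the orthogonal projection of $y$ onto $\{\zeta\in\mathcal H:\zeta_n=0\}$. It is also the projection of $z=y+g$, and $\|z-\zeta\|\le C(\|y_n\|+\|g\|)$.

The diffusion matrix of $\zeta$ involves only the neurons $j<n$, so it is $O(1+\|y\|)$. The function $\Phi$ is constant in the direction $\zeta$. Also $K_1(\zeta)=K(\zeta)\ge c\|\zeta\|^3$ by (3). Applying (4) to $K_1$ gives

$$\mathcal A_p\|\zeta\|^2\le-c\|\zeta\|^3+C(1+\|y_n\|^3).$$

Integrate this and use $\|y\|\le\|\zeta\|+C\|y_n\|$. For small $h$, the two moment inequalities yield $\int\|y\|^3d\mu\le C$.

**Step 4: The sign.** Now (16) gives

$$\int\bar\Phi\,d\mu=-\frac1{18\pi n}\int F''\,d\mu+O(h).$$

As a function of $y_n$, $F''$ is positive, continuous and bounded. By Step 3, its integral lies between two positive constants. Inserting this into (15) proves the theorem. ∎

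## C Proofs of the Main Theorems

### C.1 Proof of Lemma 9

Work in a ball of small radius $\rho$ around an interior minimum. By (10), gradient flow stays in this ball. Applying (10) with $w^*=pv$, and then (2), gives

$$\frac d{dt}D^2\le-2L\le-cD^3.$$

Lemma 4 gives $\dot r=-\frac n2r+O(D^2)$. Together these imply

$$\int_0^\infty(D^2+\|r\|)\,dt\le C\rho.\tag{17}$$

Since $\dot p=O(D^3)$, the limit $p(\infty)$ exists.

For nonzero neurons, $L$ is $C^2$ (Safran, Yehudai and Shamir, 2021), with Hessian blocks

$$\nabla^2_{ij}L=\mathbb E[\mathbb 1_i\mathbb 1_jxx^\top]+\frac{\mathbb 1\{i=j\}}{\sqrt{2\pi}\|w_i\|}\,\mathbb E[R\,xx^\top\mid w_i^\top x=0].$$

The first terms form a positive semidefinite matrix, so (2) gives $\nabla^2L\succeq-C\|r\|I$.

The formula also shows that $v^\top(\nabla_iL-\nabla_jL)$ has gradient $O(D^2)$. Indeed, $|x_0|\le CD\|x'\|$ both on the event $W$ and on the hyperplanes $w_i^\top x=0$. The second factor of $D$ comes from the size of $W$ in the first term, and from $|R|\le CD\|x\|$ in the second.

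Take two trajectories $w,\tilde w$ in the ball. The functions $D$ and $\|r\|$ are convex, so the bounds above apply along the segment between them. By (17) and Gronwall's inequality, their distance at most doubles when $\rho$ is small. Consequently

$$\|(p-\tilde p)(\infty)-(p-\tilde p)(0)\|\le C\rho\,\|w(0)-\tilde w(0)\|.$$

For small $\rho$, the function $p_i(\infty)-p_j(\infty)$ is therefore injective on each line in the direction $(\mathbf e_i-\mathbf e_j)v$. By Fubini's theorem, its zero set in the ball is null.

Countably many such balls cover the interior of $S$, and every regular trajectory lies in one of them at some integer time. The flow maps are local diffeomorphisms, so preimages of null sets are null. ∎

### C.2 Eliminated Neurons Stay Small

**Lemma 12.** *Fix $\kappa$ and $T$. Let $h_0$ be the threshold of Theorem 7 for $\kappa/2$, and let $0<2\delta\le h_0$. Suppose that $\operatorname{dist}(w(0),S)\to0$. With probability tending to one, once $p_n\le\delta$, we have $p_n\le2\delta$ until step $T/\lambda$ or until another share falls below $\kappa$.*

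**Proof.** By Lemma 3, there is a deterministic $\delta_\eta\to0$ such that $\operatorname{dist}(w,S)\le\delta_\eta$ throughout, with probability tending to one. By the sixth moment bound and a union bound, the largest step also tends to zero in probability.

Call a point *admissible* if

$$\operatorname{dist}(w,S)\le\delta_\eta,\qquad \delta\le p_n\le3\delta/2,\qquad p_j\ge\kappa\quad(j<n).$$

Since $\mathcal B$ is locally bounded, there is $t_0>0$ such that limit paths from admissible points keep $\delta/2<p_n<2\delta$ and $p_j>\kappa/2$ for time $t_0$. By Theorem 7, $p_n$ decreases along these paths at a speed bounded below.

Call a run of slow duration $t_0$ *successful* if $p_n$ stays below $2\delta$ and ends below its starting value. By Theorem 5, the success probability tends to one uniformly over admissible starting points. Otherwise a convergent sequence of bad starting points would contradict that theorem.

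After the first step with $p_n\le\delta$, start a run whenever $p_n\ge\delta$ and no run is in progress. As long as the earlier runs succeed and the other shares are at least $\kappa$, each starting point is admissible. There are at most $T/t_0+1$ runs. The strong Markov property and a union bound finish the proof. ∎

### C.3 Proof of Theorem 11

Use Theorem 7 with $\kappa/2$, and take $h_1<h_0$ sufficiently small. Along every limit path, the shares $p_j$ with $j<n$ increase, and

$$-C\le\frac d{dt}\,p_n^3\le-c.$$

Apply Theorem 5 with a freezing level below $\min(\delta,\kappa)/2$. Every limit path crosses the level $\delta$ strictly, at a time of order $(p_n^0)^3$. This gives the bounds on $\tau$. Lemmas 12 and 3 give the bound on $\|w_n\|$. ∎

### C.4 Proof of Theorem 10

The gradient is Lipschitz near every finite segment of a regular trajectory. By the inequalities of Doob and Gronwall, $w(\lfloor t/\eta\rfloor)$ converges in probability to the gradient flow at time $t$, for each fixed $t$.

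A diagonal argument gives steps $k_\eta\le\eta^{-2}$ with $w(k_\eta)\to p^0v$ in probability. Since $\lambda k_\eta\to0$, we may restart SGD at step $k_\eta$.

By Theorem 6, $b$ is continuous and has the sign of $a$ on $0<|a|<1$. Separation of variables shows that the ODE has a unique solution from $a_0$. This solution reaches $\operatorname{sign}(a_0)$ at

$$t_*=\int_{a_0}^{\operatorname{sign}(a_0)}\frac{da}{b(a)},$$

which has the stated order.

Fix a small $\delta>0$. The limit is deterministic, so Theorem 5 and Lemma 3 give uniform convergence in probability until the smaller limiting share equals $\delta/2$. From then on, Lemma 12 with $\kappa=1/2$ keeps the smaller share of SGD at most $2\delta$. Both SGD and the limit thus stay within $O(\delta)$ of the same vertex of $S$. Letting $\delta\to0$ completes the proof. ∎
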